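# Coherent Targeted Generalized Least Squares

Claude

*Autonomous unpublished manuscript*

**Abstract.** Targeted feasible generalized least squares (TFGLS; Chaudhuri, 2026) tunes a working covariance model separately for each average of treatment effects in a staggered difference-in-differences design. Its estimates therefore do not add up. We ask what it costs to report one table of cohort-period estimates whose every weighted average is nearly as precise as the working model's best estimator of that average. With i.i.d. normal error vectors and enough treated periods, the minimax variance inflation is exactly $1+d/(\nu-d-1)$. Here $\nu$ is the residual degrees of freedom, and $d$ is the dimension spanned by the working model's adjustments to OLS. For AR(1), $d=2$ however many periods and cohorts there are, and a closed-form regression adjustment attains the bound. For MA(1), which also has one parameter, adding up costs as much as leaving the covariance unrestricted. The required sample size then grows linearly in the panel length, against at most logarithmically for separate targeting. Among regular stationary working models, $d$ is bounded only for ARMA families of bounded order with a fixed moving-average part.

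## 1 Introduction

Event studies report cohort-period effects, event-time averages and overall averages, and readers form further averages of their own. For the imputation estimator of Borusyak et al. (2024), henceforth OLS, and for GLS with any one weight matrix, these numbers agree: the estimate of an average is the average of the estimates. We call such a procedure *coherent*.

Chaudhuri (2026) shows how to get the most precision from a small and possibly misspecified covariance model. His TFGLS chooses the model's parameter $\rho$ to minimize the estimated variance for the target at hand. Different targets get different values of $\rho$, so coherence is lost. In his hospitalization application (his Table 8), the three TFGLS event-time estimates average to 1604, while the TFGLS estimate of their average is 1630. Every untargeted estimator in that table adds up.

The efficient estimator of Chen et al. (2025) is coherent, but it gives up the parsimony that motivates TFGLS. We ask whether one can keep coherence, the precision of targeting and the small-sample benefit of parsimony together. The answer depends on an integer that we call the *rank* of the working model, which can be far larger than its number of parameters.

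We obtain three sets of results. First, we compute the rank. It is 2 for AR(1) and $2p$ for AR($p$). For MA(1), and for a random walk plus noise, it is the number of untreated periods minus one. We also characterize the stationary working models of bounded rank.

Second, we show that the rank determines the exact finite-sample price of coherence, and we construct an estimator, coherent GLS (CGLS), that attains it. For AR(1), CGLS adjusts OLS by the first and last untreated outcomes, measured from the untreated mean. With 50 entities, two treated cohorts and homogeneous effects within cohort-periods, its variance is at most 1.046 times that of the infeasible best AR(1) estimator. This holds for every target, true covariance and panel length.

Third, we show that the high price for MA(1) is caused by coherence, since separate targeting avoids it. We also give a version of CGLS that is asymptotically at least as precise as TFGLS for all targets, without normality, homoskedasticity or a unique optimal $\rho$.

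Related literature: Adjusting an estimator by mean-zero contrasts, and the resulting loss of degrees of freedom, are classical (Rao, 1967). McKenzie (2012) and Roth and Sant'Anna (2023) study such adjustments for treatment effects. That AR(1) GLS treats the endpoints specially goes back to Prais and Winsten (1954). Closest to our construction are Qu et al. (2000), who replace a working correlation by a linear span of estimating functions, and Lavancier and Rochet (2016), whose oracle combination of vector estimators is optimal in the matrix order. These works do not compute the span in staggered designs or show that its dimension must be paid for. The minimax risk of linear regression is known (Stein, 1960; Mourtada, 2022), and for a single loss it is much cheaper to compete with a list of candidates than with their span (Tsybakov, 2003). Our lower bound shows that coherence removes this advantage. Related questions arise in forecast reconciliation (Wickramasuriya et al., 2019) and omniprediction (Gopalan et al., 2022).

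Outline: Section 2 sets up the problem. Section 3 states the results, and Section 4 evaluates them numerically. Section 5 discusses their scope. Proofs are in Appendix A.

## 2 Background

### 2.1 Motivation from a four-period example

Take one treated cohort, two untreated periods and two treated periods. Let $D_t$ be the treated-minus-control mean in period $t$, and let $x:=(D_2-D_1)/2$. AR(1) GLS estimates the effect in period $2+h$ by
$$D_{2+h}-(D_1+D_2)/2-\rho^h x,\qquad h=1,2 .$$
Suppose that the two OLS estimation errors are $x/2+\epsilon e_1$ and $-x/2+\epsilon e_2$, where $x,e_1,e_2$ are uncorrelated with equal variances. The variance for target weights $w$ is then proportional to
$$\{w_1(\tfrac12-\rho)-w_2(\tfrac12+\rho^2)\}^2+\epsilon^2\|w\|^2 .$$
The optimal $\rho\in(-1,1)$ is $1/2$ for the first effect, $0$ for the second and $0$ for their average. The two resulting estimates of the average differ by $x/4$, which is many standard errors when $\epsilon$ is small.

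A compromise value of $\rho$, such as one minimizing a trace or determinant (Cragg, 1992), restores coherence. However, as $\epsilon\to0$, any single value loses an unbounded factor on the first effect or on the average. A better remedy is to give $x$ the coefficients $(1/2,-1/2)$. This is not AR(1) GLS for any $\rho$, but it uses only the contrast that AR(1) GLS already uses.

### 2.2 Framework

**Model:** We use the framework of Chaudhuri (2026) with a balanced panel and two-way effects:
$$y_i=\lambda_i\mathbf 1+\beta+\tau_i+u_i\in\mathbb R^T,\qquad i=1,\dots,I. \tag{1}$$
The errors are independent across $i$ with mean zero. The effect $\tau_{i,t}$ is nonrandom and is zero in untreated periods. Cohort $c=1,\dots,G$ is untreated through period $K_c$, where $1\le K_1<\dots<K_G<T$. The never-treated cohort, $c=\infty$, is ordered last. Cohort $c$ has $n_c\ge1$ entities. We write $K:=K_G$ and $H:=T-K$.

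**Targets:** Let $\theta_c$ be the mean of $\tau_i$ in cohort $c$, and let $\theta$ collect the treated entries of the $\theta_c$. A target is $w'\theta$ with $w\neq0$. A coherent procedure estimates every target by $w'\tilde\theta$, for a single estimator $\tilde\theta$.

**Working model:** This is any family of positive definite $T\times T$ matrices $\bar\Sigma(\rho)$, $\rho\in\mathcal P$, with $\bar\Sigma(0)=\mathrm{Id}$. Let $\hat\theta(\rho)$ be the GLS estimator under (1) with unrestricted effects, so that $\hat\theta(0)$ is OLS. The variance that TFGLS aims for is
$$\sigma_w^{*2}:=\inf_{\rho\in\mathcal P}\sigma^2_w(\rho),\qquad \sigma^2_w(\rho):=\operatorname{Var}(w'\hat\theta(\rho)).$$

**Cohort contrasts:** Let $\bar y_c$ be the mean outcome in cohort $c$. A subscript $>c$ denotes an average over the $N_c$ entities of all later cohorts. Define
$$D_c:=\bar y_c-\bar y_{>c},\qquad m_c:=1/n_c+1/N_c .$$
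Let $\psi_c$ be the last $T-K_c$ entries of $\theta_c-\theta_{>c}$. The map $\theta\mapsto(\psi_1,\dots,\psi_G)$ is triangular with unit diagonal, so every target can be written as $w'\theta=\sum_c\omega_c'\psi_c$. In particular, $\psi_G$ consists of the last treated cohort's effects. Subscripts $[0]$ and $[1]$ split vectors and matrices after period $K_c$.

### 2.3 A background result and the assumptions

**Lemma 1.** *The GLS estimator of $\psi_c$ is $D_{[1],c}-W_c(\rho)D_{[0],c}$. Row $h$ of $W_c(\rho)$ is the unique $v'$ with*
$$\mathbf 1'v=1,\qquad \bar\Sigma_{[00]}(\rho)v-\bar\Sigma_{[01]}(\rho)e_h\in\operatorname{span}(\mathbf 1), \tag{2}$$
*where $e_h$ is the $h$th unit vector. If $\operatorname{Var}(u_i)=\Sigma$ for all $i$, the $D_c$ are uncorrelated with variances $m_c\Sigma$.*

**Remark:** Equation (2) defines the best linear unbiased predictor of Goldberger (1962) under the working model; see also Gonçalves and Ng (2024). All entries of $W_c(0)$ equal $1/K_c$. Related sequential representations of OLS appear in Arkhangelsky and Samkov (2024) and Liu (2025).

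The finite-sample results use (A1) together with either (A2) or (A2′).

**Assumptions:**

- **(A1)** The $u_i$ are i.i.d. $\mathrm{Normal}(0,\Sigma)$, where $\Sigma$ is an arbitrary unknown positive definite matrix.
- **(A2)** The effects $\tau_{i,t}$ are unrestricted. In this case set $S:=\sum_{i\in\infty}(y_i-\bar y_\infty)(y_i-\bar y_\infty)'$ and $\nu:=n_\infty-1$.
- **(A2′)** The $\tau_i$ are equal within each cohort. In this case set $S:=\sum_c\sum_{i\in c}(y_i-\bar y_c)(y_i-\bar y_c)'$, summing over all cohorts, and $\nu:=I-G-1$.

The *price of coherence* is
$$\Pi:=\inf_{\tilde\theta}\ \sup_{\Sigma,\lambda,\beta,\tau}\ \sup_{w\ge0,\ \mathbf 1'w=1}\ \frac{E(w'\tilde\theta-w'\theta)^2}{\sigma_w^{*2}} . \tag{3}$$
The infimum is over all estimators, including biased and nonlinear ones. Set $\varphi(0):=1$ and, for $k\ge1$,
$$\varphi(k):=1+\frac{k}{\nu-k-1}\ \text{ if } k\le\nu-2,\qquad \varphi(k):=\infty\ \text{ otherwise.}$$

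## 3 CGLS: Theory

### 3.1 The rank of a working model

Let $\mathcal C_c$ be the span of the rows of $W_c(\rho)-W_c(0)$ over all $\rho\in\mathcal P$. Define
$$d_c:=\dim\mathcal C_c\le K_c-1,\qquad d:=\max_c d_c .$$
We call $d$ the *rank* of the working model. If the rows of $C_c$ are an orthonormal basis of $\mathcal C_c$, then
$$W_c(\rho)=W_c(0)+B_c(\rho)C_c \tag{4}$$
for a unique matrix $B_c(\rho)$.

**Proposition 2.**

*(i) Consider the stationary AR($p$) working model, with $\mathcal P$ containing an open subset of $\mathbb R^p$. Then $d_c\le2p$. If $K_c\ge2p+1$, then $d_c=2p$, and $\mathcal C_c$ is spanned by the deviations of the first $p$ and last $p$ untreated periods from the untreated mean.*

*(ii) Let $\mathcal P$ be infinite. Consider the MA(1) working model with lag-one correlation $\rho\in[-\frac12,\frac12]$, or the random walk plus noise model $\bar\Sigma(\rho)=\mathrm{Id}+\rho(\min\{s,t\})_{s,t}$ with $\rho\ge0$. Then $d_c=K_c-1$.*

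*In (ii), and in (i) when $K_c\ge2p+1$, the first rows of the matrices $W_c(\rho)-W_c(0)$ already span $\mathcal C_c$.*

Autoregressions are close to being the only stationary models of bounded rank. Call a working model *regular stationary* if each $\bar\Sigma(\rho)$ is generated, for all $T$, by a spectral density $f_\rho$ that is bounded away from zero and infinity. The bounds may depend on $\rho$.

**Proposition 3.** *A regular stationary working model has rank bounded over all designs if and only if, for some $p<\infty$,*
$$f_\rho\propto|b|^2/|a_\rho|^2\quad\text{a.e. on the unit circle, for every }\rho\in\mathcal P,$$
*where $b$ and $a_\rho$ are real polynomials of degree at most $p$ and $b$ does not depend on $\rho$. For the smallest such $p$, the supremum of the rank lies between $p$ and $2p$.*

### 3.2 Definition and exact variance

Let $X_c:=[\,C_c,\ 0\,]$ and $Q_c:=[\,-W_c(0),\ \mathrm{Id}\,]$. By Lemma 1 and (4), GLS estimates $\psi_c$ by $(Q_c-B_c(\rho)X_c)D_c$. CGLS replaces $B_c(\rho)$ by an unrestricted regression coefficient:
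$$\tilde\psi_c:=(Q_c-\hat B_cX_c)D_c,\qquad \hat B_c:=Q_cSX_c'(X_cSX_c')^{-1}. \tag{5}$$
Solving the triangular system for $\theta$ gives $\hat\theta_{\rm cgls}$. For AR(1), each cohort requires one multivariate regression on at most two regressors.

Write $\Omega_c$ for the variance of $Q_cu_i$ given $X_cu_i$, and let
$$\hat\Omega_c:=(Q_c-\hat B_cX_c)S(Q_c-\hat B_cX_c)'/(\nu-d_c).$$

**Proposition 4.** *Let (A1) and either (A2) or (A2′) hold, with $\nu\ge d+2$.*

*(i) CGLS is unbiased, and for every $w$,*
$$\operatorname{Var}(w'\hat\theta_{\rm cgls})=\sum_c\varphi(d_c)\,m_c\,\omega_c'\Omega_c\omega_c\ \le\ \varphi(d)\,\sigma_w^{*2}.$$

*(ii) Replacing $\Omega_c$ by $\hat\Omega_c$ gives an unbiased variance estimator. The resulting $t$-ratio converges to $\mathrm{Normal}(0,1)$ whenever $\nu\to\infty$ and $d/\nu\to0$, however $T$, $G$, $\Sigma$, $\tau$ and $w$ vary.*

**Remarks:** First, under (A2) the estimation error of CGLS does not depend on the treatment effects at all. Second, the proof compares CGLS with every estimator of the form OLS plus a fixed linear function of
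$$z:=\big((X_1D_1)',\dots,(X_GD_G)'\big)'.$$
Hence the AR(1) version also matches, up to $\varphi(2)$, the oracle for Chaudhuri's two-parameter TFGLS$(\rho_0,\rho_1)$; see the remark after the proof.

### 3.3 The price of coherence

CGLS competes with a whole linear space of estimators, whereas (3) only asks it to compete with the working model, which may be a single curve. One might expect a cheaper procedure to exist. Our main result shows that none does.

Let $r\le d_G$ be the smallest number of vectors $\ell_1,\dots,\ell_r\in\mathbb R^H$ such that the vectors $B_G(\rho)'\ell_j$, over all $\rho$ and $j$, span $\mathbb R^{d_G}$. The last statement of Proposition 2 gives $r\le1$ for the models it covers.

**Proposition 5.** *Let (A1) and either (A2) or (A2′) hold. For every working model and every $k\le d_G$ with $k+\min\{k,r\}\le H$,*
$$\varphi(k)\le\Pi\le\varphi(d).$$
*In particular, if $d_G=d$ and $H\ge d+r$, then $\Pi=\varphi(d)$, and CGLS attains this value whenever it is finite.*

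**Corollary 6.** *Under the same assumptions:*

*(i) For the AR($p$) model of Proposition 2, $\Pi=\varphi(2p)$ whenever $\min\{K,H\}\ge2p+1$.*

*(ii) For the MA(1) and random walk plus noise models, and for the model containing all positive definite matrices,*
$$\varphi(\min\{K,H\}-1)\le\Pi\le\varphi(K-1).$$
*All three therefore have the same price when $H\ge K$.*

**Remark:** The proof constructs a covariance under which $H$ linearly independent averages are each estimated very precisely by GLS, with a value of $\rho$ suited to each. This remains true after any small change in the regression of treated-period errors on the model's contrasts, because the averages can move with the regression. A coherent procedure must be precise for all $H$ averages, so it must learn the whole regression.

### 3.4 The price without coherence

Let $\hat\sigma_w^2(\rho)$ be $\sigma_w^2(\rho)$ with $\Sigma$ replaced by $S/\nu$, and let $\hat\rho_w$ be a minimizer chosen as a measurable function of $S$. Then $w'\hat\theta(\hat\rho_w)$ is TFGLS, with a criterion that uses the common covariance in (A1).

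**Proposition 7.** *Let (A1) and either (A2) or (A2′) hold. Consider the MA(1) model with $\mathcal P=[-\frac12,\frac12]$. There is an absolute constant $C$ such that, if $T\ge3$ and $\nu\ge100\log T$, then for every $w$,*
$$E\big(w'\hat\theta(\hat\rho_w)-w'\theta\big)^2\le\Big(1+C\sqrt{(\log T)/\nu}\Big)\sigma_w^{*2}.$$

**Remark:** Let $K=H=T/2$, and ask for variance within a factor $1+\epsilon$ of the oracle, where $0<\epsilon\le1$. Separate targeting achieves this with $\nu$ of order $\epsilon^{-2}\log T$. By Corollary 6, a coherent procedure can achieve it if and only if $\nu\ge K+(K-1)/\epsilon$. Coherence thus raises the required sample size exponentially.

### 3.5 First-order properties without normality

When covariances differ across entities, the $D_c$ are correlated, so we adjust by all of $z$ jointly. For AR(1), $z$ has at most $2G$ entries. Write $(\hat\theta(0)',z')'=\sum_cL_c\bar y_c$, summing over all cohorts, and let $V$ be its variance. Define
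$$\hat V:=\sum_c\frac1{n_c^2}\sum_{i\in c}L_c(y_i-\bar y_c)(y_i-\bar y_c)'L_c',\qquad \check\theta:=\hat\theta(0)-\hat V_{\theta z}\hat V_{zz}^{-1}z .$$
Let $s_w^2:=w'(V_{\theta\theta}-V_{\theta z}V_{zz}^{-1}V_{z\theta})w$, and define $\hat s_w^2$ in the same way from $\hat V$.

**Assumptions** (continued)**:**

- **(A3)** The adoption dates and $T$ are fixed, $I\to\infty$, and $\liminf n_c/I>0$ for every cohort. Both $E\|u_i\|^4$ and $\|\tau_i\|$ are uniformly bounded. The eigenvalues of $\operatorname{Var}(u_i)$ are uniformly bounded away from zero.

**Proposition 8.** *Under model (1) and (A3) alone, for any nonrandom sequence of weights $w\ne0$,*
$$\frac{w'\check\theta-w'\theta}{s_w}\xrightarrow{d}\mathrm{Normal}(0,1),\qquad s_w^2\le\sigma_w^{*2},\qquad \hat s_w^2\ge(1-o_P(1))\,s_w^2 .$$

**Remark:** Chaudhuri (2026) obtains asymptotic normality at the variance $\sigma_w^{*2}$ by assuming a well-separated optimal $\rho$, or by randomizing when there are several. Neither is needed here.

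## 4 Numerical illustration

Table 1 evaluates Corollary 6. Its entries come from the formula and involve no simulation.

| Working model | Parameters | Rank | $K=10$ | $K=20$ | $K=40$ | $K=50$ |
|---|---|---|---|---|---|---|
| AR(1) | 1 | 2 | 1.045 | 1.045 | 1.045 | 1.045 |
| AR(2) | 2 | 4 | 1.095 | 1.095 | 1.095 | 1.095 |
| MA(1) | 1 | $K-1$ | 1.243 | 1.704 | 6.571 | $\infty$ |
| Unrestricted | $T(T+1)/2$ | $K-1$ | 1.243 | 1.704 | 6.571 | $\infty$ |

*Table 1: The price $\Pi$ under (A2′), with $I=50$, $G=2$ and $H=K$.*

Given the cohort sizes, Design 2 of Chaudhuri (2026) satisfies (A1) and (A2′) with $G=2$. In all its variants, the root mean squared error of AR(1) CGLS exceeds that of the targeting oracle by at most 2.3%, 1.1% and 0.3% for $I=50$, 100 and 400.

His Section 4.6 adds entity-level heterogeneity. At $I=50$, his Table 6 puts the root mean squared error of TFGLS between about 1.02 and 2.2 times that of the oracle. Given 17 never-treated entities, roughly the expected number, CGLS under (A2) guarantees a factor below 1.075 for any amount of heterogeneity.

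## 5 Conclusion

When estimates must add up, the relevant measure of a working model's parsimony is its rank. Autoregressive models have small rank, so their targeted precision is available coherently and in closed form. Other one-parameter models can cost as much as an unrestricted covariance.

The exact results assume a balanced panel without covariates and normal errors with a common covariance. They concern the worst case, which our proof approaches through nearly singular covariances, so they do not say that CGLS beats TFGLS in every finite-sample design. When the last cohort has few treated periods relative to the rank, Proposition 5 gives only bounds.

## Appendix A: Proofs

**Proof of Lemma 1:** Write $|x|^2:=x'\bar\Sigma(\rho)^{-1}x$. The GLS objective splits into a within-cohort part and a between-cohort part. The first involves only $\lambda_i-\bar\lambda_c$ and $\tau_i-\theta_c$. The second is $\sum_cn_c|g_c-\beta|^2$, where $g_c:=\bar y_c-\bar\lambda_c\mathbf 1-\theta_c$.

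The minimizing $\beta$ is the weighted mean $\bar g$. Splitting off one cohort at a time gives
$$\sum_cn_c|g_c-\bar g|^2=\sum_{c\le G}m_c^{-1}|g_c-g_{>c}|^2=\sum_{c\le G}m_c^{-1}\big|D_c-\mu_c\mathbf 1-(0',\psi_c')'\big|^2,$$
where $\mu_c:=\bar\lambda_c-\bar\lambda_{>c}$. The pairs $(\mu_c,\psi_c)$ vary freely, so each term is minimized separately:
$$\hat\mu_c=\frac{\mathbf 1'\bar\Sigma_{[00]}^{-1}D_{[0],c}}{\mathbf 1'\bar\Sigma_{[00]}^{-1}\mathbf 1},\qquad \hat\psi_c=D_{[1],c}-\hat\mu_c\mathbf 1-\bar\Sigma_{[10]}\bar\Sigma_{[00]}^{-1}(D_{[0],c}-\hat\mu_c\mathbf 1). \tag{6}$$
These weights satisfy (2). The solution of (2) is unique because (2) is the first-order condition for minimizing the strictly convex working prediction variance subject to $\mathbf 1'v=1$.

Under a common covariance, $\operatorname{Var}(D_c)=m_c\Sigma$ by independence. For $j>c$, both $\bar y_j$ and $\bar y_{>j}$ have covariance $-\Sigma/N_c$ with $D_c$, so $\operatorname{Cov}(D_c,D_j)=0$. ∎

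**Proof of Proposition 2:** In this proof and the next, $K$ denotes a generic $K_c$.

We begin with an observation used in both proofs. Suppose that the working spectral density is proportional to $|b|^2/|a|^2$, with both degrees at most $p$, and let $K\ge2p+1$. Regard $\alpha:=e_{K+h}-v$ as a sequence on $\mathbb Z$, and let $g$ be its convolution with the working autocovariances. By (2), $g$ is constant on $\{1,\dots,K\}$. With $L$ the lag operator, $a(L)a(L^{-1})g$ is a nonzero multiple of $b(L)b(L^{-1})\alpha$. At positions $p<s\le K-p$, both expressions involve only positions $1,\dots,K$. Hence
$$\big(b(L)b(L^{-1})v\big)_s\ \text{ is constant over } p<s\le K-p. \tag{7}$$

(i) If $K\le2p$, then $d_c\le K-1<2p$. Otherwise, (7) with $b=1$ shows that $\mathcal C_c$ lies in the span of the $2p$ linearly independent vectors $\tilde e_s:=e_s-\mathbf 1/K$, for $s\le p$ or $s>K-p$.

For the reverse inclusion, let $A:=1-\sum_j\rho_j$ and $R_j:=\sum_{l\ge j}\rho_l$. Up to scale, $\bar\Sigma_{[00]}^{-1}$ is the sum of a matrix supported on the first $p$ coordinates and $\sum_{t=p+1}^Kf_tf_t'$, where $f_t:=e_t-\sum_j\rho_je_{t-j}$. This gives the entries of $\bar\Sigma_{[00]}^{-1}\mathbf 1$ after position $p$, and time reversal gives the others:
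$$\bar\Sigma_{[00]}^{-1}\mathbf 1\propto A\mathbf 1+\sum_jR_j(e_j+e_{K+1-j}).$$
By (6), the first row of $W_c(\rho)-W_c(0)$ is the transpose of
$$\sum_j\rho_j\tilde e_{K+1-j}+q(\rho)\sum_jR_j(\tilde e_j+\tilde e_{K+1-j}),\qquad q(\rho):=\frac{A}{KA+2\sum_jR_j}.$$
It remains to show that the $2p$ functions $\rho_j$ and $qR_j$ are linearly independent on an open set. A dependence is a rational identity $\ell_1(\rho)+q(\rho)\ell_2(\rho)=0$ with linear forms $\ell_1,\ell_2$. If $\ell_2\ne0$, then $q$ is constant along almost every ray from the origin. Continuity at the origin would give $q\equiv1/K$, which is false. So $\ell_2=0$, and then $\ell_1=0$.

(ii) The case $K=1$ is trivial, so let $K\ge2$. Let $J$ denote a square matrix with ones on the two diagonals adjacent to the main diagonal and zeros elsewhere. Let $P$ be the orthogonal projection on $\mathbf 1^\perp$, and let $J_P$ be $PJP$ acting on $\mathbf 1^\perp$.

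For MA(1), $\bar\Sigma_{[00]}=\mathrm{Id}+\rho J$ and $J\mathbf 1=2\cdot\mathbf 1-e_1-e_K$. So (2) gives
$$v-\mathbf 1/K=\rho(\mathrm{Id}+\rho J_P)^{-1}f_h,\qquad f_h:=P\{1(h=1)e_K+(e_1+e_K)/K\}. \tag{8}$$
Suppose a nonzero vector in $\mathbf 1^\perp$ is orthogonal to (8), with $h=1$, for infinitely many $\rho$. Since (8) is rational in $\rho$, that vector is orthogonal to $J_P^kf_1$ for all $k\ge0$. The set of all such vectors is invariant under the symmetric operator $J_P$. It therefore contains an eigenvector $\xi\ne0$, and $f_1'\xi=0$.

With $\xi_0=\xi_{K+1}=0$, the eigenvector equation reads
$$\xi_{t-1}+\xi_{t+1}=\mu\xi_t+\kappa\quad(1\le t\le K),\qquad \kappa=-(\xi_1+\xi_K)/K .$$
Multiply by $\xi_{t+1}-\xi_{t-1}$ and sum over $t$. The sums telescope to
$$\xi_K^2-\xi_1^2=\kappa(\xi_K-\xi_1)=-(\xi_K^2-\xi_1^2)/K,$$
so $|\xi_1|=|\xi_K|$. But $f_1'\xi=0$ means that $\xi_1=-(K+1)\xi_K$. Thus $\xi_1=\xi_K=\kappa=0$, and the recursion gives $\xi=0$, a contradiction.

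For the random walk plus noise, contrasts of the untreated periods correspond bijectively to linear combinations of their $K-1$ first differences. The one-step prediction error is the next difference minus its projection on these. The projection coefficients are $-\{(2+\rho)\mathrm{Id}-J\}^{-1}e_{K-1}$. A linear functional that is constant on infinitely many of these vectors is constant in $\rho$, and letting $\rho\to\infty$ shows that the constant is zero. The functional then annihilates $J^ke_{K-1}$ for $k=0,\dots,K-2$. These vectors form a triangular basis, so the functional is zero. ∎

**Proof of Proposition 3:** *Sufficiency.* We may assume $K\ge2p+1$. The $K-2p$ functionals in (7) are distinct shifts of one nonzero finite sequence, so they are linearly independent. Hence all rows of all $W_c(\rho)$ lie in one space of dimension $2p+1$. They also satisfy $\mathbf 1'v=1$, so $d_c\le2p$.

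*Necessity.* Suppose the rank never exceeds $\bar d$. Let $(U_t)$ be a mean-zero stationary process with spectral density $f_\rho$. By regularity, $v\mapsto\sum_{j\ge0}v_jU_{-j}$ is an isomorphism from $\ell^2$ onto the closed linear span of $U_0,U_{-1},\dots$.

Read backwards in time, the solution of (2) gives the projection of $U_h$ on the affine set
$$\Big\{\sum_{j<K}v_jU_{-j}:\ \sum_{j<K}v_j=1\Big\}.$$
These sets increase with $K$. Their union is dense in that span, because the sum of a finite sequence can be corrected at arbitrarily small $\ell^2$ cost by spreading the correction over many coordinates. So, as $K\to\infty$, the weights converge in $\ell^2$ to the coefficients $\pi^h(\rho)$ of the best $h$-step predictor from the infinite past. For $\rho=0$ this limit is zero.

Gram determinants are continuous, so the $\pi^h(\rho)$, over all $h$ and $\rho$, span a space $\mathcal V$ of some dimension $p\le\bar d$. Iterated projection gives
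$$\pi^{h+1}_j=\pi^h_{j+1}+\pi^h_0\,\pi^1_j .$$
Thus $\mathcal V$ is invariant under the shift $(\pi_j)\mapsto(\pi_{j+1})$.

Let $\zeta^p+b_1\zeta^{p-1}+\dots+b_p$ be the characteristic polynomial of the shift on $\mathcal V$, and put $b(\zeta):=1+b_1\zeta+\dots+b_p\zeta^p$. By the Cayley–Hamilton theorem, $b(\zeta)\sum_j\pi_j\zeta^j$ is a polynomial of degree below $p$ for every $\pi\in\mathcal V$. (This is the argument of Kronecker's theorem on Hankel matrices.) Therefore
$$a_\rho(\zeta):=b(\zeta)\Big(1-\sum_j\pi_j^1(\rho)\zeta^{j+1}\Big)$$
is a polynomial of degree at most $p$. One-step prediction errors are white noise with positive variance, so $|a_\rho/b|^2f_\rho$ is a positive constant almost everywhere. ∎

**Proof of Proposition 4:** Both $Q_c$ and $X_c$ annihilate $\mathbf 1$. In (5) we may therefore replace $S$ by $\sum_{j=1}^\nu\xi_j\xi_j'$, where the $\xi_j$ are i.i.d. $\mathrm{Normal}(0,\Sigma)$ and independent of the cohort means.

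Let $B_c^*$ be the population coefficient of $Q_cu_i$ on $X_cu_i$, and let $v_c:=\omega_c'\Omega_c\omega_c$. For fixed matrices $B=(B_c)$, Lemma 1 shows that $\sum_c\omega_c'(Q_c-B_cX_c)D_c$ is normal with mean $w'\theta$ and variance
$$v(B)=\sum_cm_c\big\{v_c+\omega_c'(B_c-B_c^*)X_c\Sigma X_c'(B_c-B_c^*)'\omega_c\big\}.$$
Taking $B_c=B_c(\rho)$ gives $\sigma_w^{*2}\ge v_0:=\sum_cm_cv_c>0$.

(i) Given $S$, CGLS is normal with mean $w'\theta$ and variance $v(\hat B)$. Given the regressors $X_c\xi_j$, the vector $(\hat B_c-B_c^*)'\omega_c$ is $\mathrm{Normal}(0,v_c(X_cSX_c')^{-1})$. The inverse Wishart mean is
$$E(X_cSX_c')^{-1}=(X_c\Sigma X_c')^{-1}/(\nu-d_c-1).$$
Hence $Ev(\hat B)=\sum_c\varphi(d_c)m_cv_c\le\varphi(d)v_0$.

(ii) We have $\omega_c'\hat\Omega_c\omega_c\sim v_c\chi^2_{\nu-d_c}/(\nu-d_c)$. So the variance estimator is unbiased, and its standard deviation is at most $\varphi(d)v_0\sqrt{2/(\nu-d)}$. Also $v(\hat B)\ge v_0$ and $Ev(\hat B)\le\varphi(d)v_0$. After division by $v_0$, both the estimator and $v(\hat B)$ tend to one in probability. The error divided by $v(\hat B)^{1/2}$ is exactly standard normal, which completes the proof. ∎

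**Remark:** Since the $D_c$ are independent, $v_0$ is the residual variance of $w'\hat\theta(0)$ given all of $z$. Chaudhuri's two-parameter estimator differs from AR(1) GLS at $\rho_0$ by multiples of the fitted residuals $(g_c-\bar g)_{K_c}$. Each is a linear combination, over $j\le c$, of
$$(g_j-g_{>j})_{K_c}=\rho_0^{K_c-K_j}(D_{j,K_j}-\hat\mu_j).$$
These are linear in $z$, because $\hat\mu_j$ weights the interior untreated periods equally. That estimator therefore also has variance at least $v_0$.

**Proof of Proposition 5:** The upper bound follows from Proposition 4, or from OLS if $d=0$. For the lower bound, first let $k\ge1$. We use only targets in the last treated cohort, so $w\in\mathbb R^H$. We split all vectors after period $K$, and write $m:=m_G$ and $W:=W_G$. The ratio in (3) is unchanged by rescaling $w$.

Let $C$ be the first $k$ rows of $C_G$, and let $B(\rho)$ be the first $k$ columns of $B_G(\rho)$. We can choose at most $\min\{k,r\}$ vectors $\ell_j$ and a finite set $F\subset\mathcal P\setminus\{0\}$ such that the $B(\rho)'\ell_j$, $\rho\in F$, span $\mathbb R^k$.

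**Step 1:** *There are an $H\times k$ matrix $\Theta_0$, values $\rho_1,\dots,\rho_H\in\mathcal P$, and a basis $w_1,\dots,w_H$ of unit-length vectors with strictly positive entries, such that $\Theta_0-B(\rho_j)$ has rank $k$ and $w_j'(\Theta_0-B(\rho_j))=0$.*

For an $H\times k$ matrix $A$ and a scalar $s$, consider the following system in the unknowns $a\in\mathbb R^k$ and $b_\rho\in\mathbb R^k$:
$$Ab_\rho-B(\rho)a-sB(\rho)b_\rho=0,\qquad\rho\in F. \tag{9}$$
Since $H\ge k+\min\{k,r\}$, some $A$ of rank $k$ has $\ell_j'A=0$ for all $j$. For this $A$ and $s=0$, multiplying (9) by the $\ell_j'$ gives $a=0$, and then $b_\rho=0$. Thus some maximal minor of the system at $s=0$ is a nonzero polynomial in $A$. It follows that the system at $s=0$ has only the zero solution for a dense set of $A$.

The matrices of rank $k$ with a strictly positive left null vector form an open set, which is nonempty because $H>k$. Fix $A$ in both sets. For small $s>0$, system (9) still has only the zero solution, and every $A-sB(\rho)$ with $\rho\in F\cup\{0\}$ still lies in the open set. Fix such an $s$ and put $\Theta_0:=A/s$.

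A vector in all the column spaces of these matrices can be written as
$$Aa=(A-sB(\rho))(a+sb_\rho),\qquad\rho\in F .$$
This is (9), so the vector is zero. Hence the left null spaces together span $\mathbb R^H$. Each contains a strictly positive vector, and so is spanned by strictly positive vectors. Extracting a basis proves the claim.

For $\Theta$ near $\Theta_0$, project $w_j$ on the left null space of $\Theta-B(\rho_j)$ and normalize. The result $w_j(\Theta)$ is continuous in $\Theta$, because the rank is locally constant. The $w_j(\Theta)$ therefore remain a strictly positive basis.

**Step 2:** *A family of distributions.* Let $q:=w_1$, $\epsilon>0$ and $\Theta:=\Theta_0+\epsilon q\delta'$ with $\delta\in\mathbb R^k$. Take independent
$$x_i\sim\mathrm{Normal}(0,\mathrm{Id}_k),\quad \xi_i\sim\mathrm{Normal}(0,\mathrm{Id}_K-C'C),\quad \zeta_i\sim\mathrm{Normal}(0,\mathrm{Id}_H),$$
and set
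$$u_{[0],i}=C'x_i+\epsilon^2\xi_i,\qquad u_{[1],i}=W(0)u_{[0],i}+\Theta x_i+\epsilon\zeta_i .$$
This covariance is positive definite, and
$$u_{[1],i}-W(\rho)u_{[0],i}=(\Theta-B(\rho))x_i+\epsilon\zeta_i-\epsilon^2(W(\rho)-W(0))\xi_i .$$
Using $\rho_j$ for the target $w_j(\Theta)$, Lemma 1 gives, for bounded $\delta$ and small $\epsilon$,
$$\sigma^{*2}_{w_j(\Theta)}\le m\epsilon^2\{1+O(\epsilon^2)\},\qquad j=1,\dots,H. \tag{10}$$

For the means, take $\lambda_i=0$, $\beta=(0',\epsilon b q')'$ and $\tau_i=(0',\epsilon t_iq')'$. Here $t_i=0$ for the never treated. The other $t_i$ are free under (A2) and are equal within cohorts under (A2′). Let $\eta$ collect the scalar $b$, the free $t_i$ and $\delta$.

The data are equivalent to $x_i$, $\xi_i$, $(\mathrm{Id}-qq')\zeta_i$ and
$$Y_i:=\epsilon^{-1}q'\big(y_{[1],i}-W(0)y_{[0],i}-\Theta_0x_i\big)=b+t_i+\delta'x_i+q'\zeta_i .$$
The law of the first three does not depend on $\eta$. Given them, we have the linear model $Y\sim\mathrm{Normal}(Z\eta,\mathrm{Id})$, whose design matrix $Z$ does not depend on $\epsilon$. Moreover, $q'\psi_G/\epsilon$ is the mean of the $t_i$ in cohort $G$, which we write as $g'\eta$.

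**Step 3:** *Coherence controls the fixed direction $q$.* Suppose an estimator has worst-case ratio $\Lambda<\infty$ in (3). Let $R$ be the mean squared error matrix of its estimate of $\psi_G$, divided by $\epsilon^2$. Fix $M$, and restrict each coordinate of $\eta$ to $[-M,M]$. By (10), uniformly on this cube as $\epsilon\to0$,
$$w_j(\Theta)'R\,w_j(\Theta)\le\Lambda m+o(1),\qquad j=1,\dots,H.$$
The $w_j(\Theta)$ converge uniformly to a basis and $R$ is positive semidefinite, so $R$ is uniformly bounded. Since $w_1(\Theta)\to q$, it follows that
$$\sup_{\eta}q'Rq\le\Lambda m+o(1). \tag{11}$$

**Step 4:** *The regression bound.* We use the multivariate van Trees inequality (Gill and Levit, 1995) in the following form. Suppose $Y\sim\mathrm{Normal}(Z\eta,\mathrm{Id})$, and the coordinates of $\eta$ are independent with density $M^{-1}\cos^2(\pi x/2M)$ on $[-M,M]$. Then every estimator of $g'\eta$ has Bayes risk at least $g'(Z'Z+\pi^2M^{-2}\mathrm{Id})^{-1}g$.

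Apply this conditionally, use (11), and let $\epsilon\to0$:
$$\Lambda m\ge E\,g'(Z'Z+\pi^2M^{-2}\mathrm{Id})^{-1}g .$$
As $M\to\infty$, the integrand increases to the least squares variance of $g'\eta$, or to infinity if $g'\eta$ is not estimable.

Let $\Delta:=\bar x_G-\bar x_\infty$, and form $S_x$ from the $x_i$ as $S$ is formed from the $y_i$. Then $\Delta\sim\mathrm{Normal}(0,m\,\mathrm{Id}_k)$ is independent of $S_x\sim\mathrm{Wishart}_k(\nu,\mathrm{Id})$. Under (A2), treated entities contribute nothing to the estimate of $\delta$, because each has its own intercept.

If $\nu\ge k$, the least squares estimator is $\bar Y_G-\bar Y_\infty-\hat\delta'\Delta$. Its conditional variance is
$$m+\Delta'S_x^{-1}\Delta\ \sim\ m\big(1+\chi^2_k/\chi^2_{\nu-k+1}\big),$$
with independent chi-squares. The mean is $m\varphi(k)$, including the infinite cases $\nu\in\{k,k+1\}$. If $\nu<k$, then $\Delta$ almost surely lies outside the range of $S_x$, so $g'\eta$ is not estimable. In both cases, monotone convergence gives $\Lambda\ge\varphi(k)$.

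For $k=0$, omit $x_i$ and $\Theta$, and let $q$ be any positive vector of unit length. OLS then has variance $m\epsilon^2$ for this target, and Step 4 gives $\Lambda\ge1$. ∎

**Proof of Corollary 6:** Apply Propositions 2 and 5 with $r\le1$. Take $k=2p$ in (i) and $k=\min\{K,H\}-1$ in (ii). The unrestricted model contains MA(1), so it also has $d_c=K_c-1$ and $r\le1$. ∎

**Proof of Proposition 7:** We bound a chi-square process along a curve by the curve's length, in the spirit of Davies (1987). By Lemma 1,
$$\sigma_w^2(\rho)=\sum_cm_c\,\alpha_c(\rho)'\Sigma\,\alpha_c(\rho),\qquad \alpha_c(\rho):=[-W_c(\rho),\ \mathrm{Id}]'\omega_c .$$
Discard the cohorts with $\omega_c=0$, and let $\gamma_c(\rho)$ be $\Sigma^{1/2}\alpha_c(\rho)$ normalized to unit length.

By (8) and Cramer's rule, $\gamma_c$ is a positive multiple of a vector of polynomials of degree below $T$. The length of a curve $\gamma$ on the unit sphere is $\pi$ times the expected number of zeros of $g'\gamma$, for standard normal $g$ (Edelman and Kostlan, 1995). So each $\gamma_c$ has length at most $\pi T$.

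On contrasts, $S$ agrees with $\Sigma^{1/2}Z'Z\Sigma^{1/2}$, where $Z$ is now a $\nu\times T$ standard normal matrix. Almost surely $Z\gamma_c(\rho)\ne0$ for all $\rho$, since its first coordinate has finitely many zeros and its second is nonzero at each of them. Put
$$\Gamma:=\max_c\sup_\rho\ \nu/\|Z\gamma_c(\rho)\|^2 .$$
If $\rho^*$ minimizes $\sigma_w^2$, then $\sigma_w^2(\hat\rho_w)\le\Gamma\hat\sigma_w^2(\hat\rho_w)\le\Gamma\hat\sigma_w^2(\rho^*)$. Since $S$ is independent of the cohort means, the mean squared error equals $E\sigma_w^2(\hat\rho_w)$. The Cauchy–Schwarz and Minkowski inequalities give
$$E\sigma_w^2(\hat\rho_w)\le(E\Gamma^2)^{1/2}(1+2/\nu)^{1/2}\sigma_w^{*2}. \tag{12}$$

Let $k:=\lceil\sqrt{\nu\log T}\rceil\ge2$ and $\mu:=\nu-2k-2\ge\nu/2$. The formula for inverse chi-square moments and Jensen's inequality give $E\|Z\gamma_c\|^{-s}\le\mu^{-s/2}$ for $0\le s\le2k+2$. Also, $Z\dot\gamma_c$ is independent of $Z\gamma_c$, because $\dot\gamma_c\perp\gamma_c$. Hence
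$$E\Big|\frac{d}{d\rho}\|Z\gamma_c\|^{-2k}\Big|\le2k\mu^{-k-1/2}\|\dot\gamma_c\| .$$
Bound each supremum by an endpoint value plus the total variation. This gives
$$E\Gamma^k\le G(\nu/\mu)^k\big(1+2\pi kT/\sqrt\mu\big)\le C_1T^3(\nu/\mu)^k$$
for an absolute constant $C_1$. Therefore
$$(E\Gamma^2)^{1/2}\le(C_1T^3)^{1/k}\,\nu/\mu\le1+C_2\sqrt{(\log T)/\nu},$$
with $C_2$ absolute. Substituting in (12) proves the result. ∎

**Proof of Proposition 8:** The map from the cohort means to $(\hat\theta(0),z)$ is onto, because the $D_c$ can take arbitrary values and $(Q_c',X_c')'$ has full row rank. This map is continuous in the cohort shares, which eventually stay in a compact set of strictly positive vectors. By (A3), the eigenvalues of $IV$ are therefore bounded away from zero and infinity.

We have $L_c\mathbf 1=0$, and $z$ uses only untreated cells. So $L_c(y_i-\bar y_c)$ equals $L_c(u_i-\bar u_c)$ plus a bounded nonrandom vector whose $z$-block is zero. Chebyshev's inequality gives
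$$I\{\hat V-V-\operatorname{diag}(V_\tau,0)\}\xrightarrow{p}0,$$
where $V_\tau$ is nonrandom and positive semidefinite. This implies the claim about $\hat s_w^2$. Since $Ez=0$ and $z=O_P(I^{-1/2})$, it also implies
$$\check\theta=\hat\theta(0)-V_{\theta z}V_{zz}^{-1}z+o_P(I^{-1/2}).$$
The Lyapunov central limit theorem now gives the normal limit.

Finally, $s_w^2$ is the smallest variance of $w'\hat\theta(0)$ minus a fixed linear function of $z$. By Lemma 1 and (4), every $w'\hat\theta(\rho)$ has that form, so $s_w^2\le\sigma_w^{*2}$. ∎
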